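\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cE}{{\mathcal E}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\dt}{\,\mathrm dt}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Proj}{Proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Space-Time Optimality Systems for Fully Distributed Control of the Heat Equation with a Terminal Target:\\ Parameter-uniform well-posedness and a sharp condition for quasi-optimality}
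\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation with Robin boundary conditions, a control acting on the whole space-time cylinder, a terminal target and an $L_2$ control cost with weight $\lambda$. Beranek, Reinhold and Urban bound the inverse of the space-time optimality system by $O(\lambda^{-1})$, and the quasi-optimality constant of a discretization with inf-sup constant $\beta$ by $O(\lambda^{-2}\beta^{-3})$. We measure the control in the dual of the test space. Then the solution is bounded by the data, and the error is equivalent to a residual with one additional term, in norms and with constants that do not depend on $\lambda$.

For tensor product Petrov--Galerkin schemes with arbitrary time grids and degrees, we determine the discrete stability constant exactly. If the spatial $L_2$-projection is $H^1$-stable, the quasi-optimality constant is bounded if and only if this stability constant is. Here the control is measured through its Riesz representative, and the state in the usual discrete norm or, after a postprocessing step, in the full norm. For the Crank--Nicolson scheme with uniform step $\tau$ on quasi-uniform meshes of width $h$, uniformity in $\lambda$ is equivalent to $\tau\lesssim h\sqrt T$. In this range $\beta$ may tend to zero.

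For general control operators and convex control constraints, we remove the dependence on $\beta$, but not that on $\lambda$.
\end{abstract}

%====================================================================
\section{Introduction}\label{Sec:1}
%====================================================================
Most optimal control problems for partial differential equations (PDE) contain a regularization parameter $\lambda>0$, which has to be small if the target is to be met accurately. In the linear-quadratic case, a state $y\in\cY$ and a control $u\in\cU$ are sought such that
\begin{equation}\label{eq:OCP}
 \tfrac12\|Ey-y_d\|_H^2+\tfrac\lambda2\|u\|_\cU^2\to\min\quad\text{s.t.}\quad By=Ru+f\ \text{ in }\cZ'.
\end{equation}
Here $B$ is a differential operator, $\cZ$ a test space, $R$ the control operator and $E$ the observation. The stability constant of the optimality system enters both a priori and a posteriori error bounds. We ask how it depends on $\lambda$ and on the discretization when $B$ is parabolic and $Ey=y(T)$.

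\paragraph{Space-time optimality systems}
In the space-time variational setting of \cite{SS09,UP14}, the operator $B$ is an isometry between spaces of minimal regularity. Beranek, Reinhold and Urban \cite{BRU} derive the optimality system of \eqref{eq:OCP} in these spaces. Their main theorem bounds the inverse of its operator $L$ by
\begin{equation}\label{eq:BRU}
 \|L^{-1}\|\le\frac{\gamma_P+\lambda\beta+\lambda\beta^2}{\lambda\beta^3},\qquad \gamma_P:=\|RR^*\|_{\cZ\to\cZ'},
\end{equation}
where $\beta$ is the inf-sup constant of the state equation, which equals one before discretization. The bound for the control, and the resulting a priori estimate, carry the constant $O(\lambda^{-2}\beta^{-3})$.

The closest general result that we know is due to Gaspoz, Kreuzer, Veeser and Wollner \cite[Thm.~3.2]{GKVW}. For state and adjoint state $z$, measured in $(\|y\|^2+\lambda^{-1}\|z\|^2)^{1/2}$, they obtain the quasi-optimality constant $O(\lambda^{-1/2}\beta^{-2})$. They also show that $\lambda$ drops out asymptotically under mesh refinement if $R$ and $E$ are compact. The terminal observation is onto $L_2(\Omega)$, so it is not compact. Further work is discussed in Remarks~\ref{Rem:Diff1} and~\ref{Rem:Diff2}.

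\paragraph{Space-time discretization}
The scheme in \cite{BRU} uses continuous trial and discontinuous test functions in time \cite{AM89} and is of Crank--Nicolson type. Both error estimates above depend on its Ladyzhenskaya--Babu\v ska--Brezzi (LBB) constant
\begin{equation}\label{eq:LBB}
 \beta:=\inf_{v\in\cY_\delta}\sup_{w\in\cZ_\delta}\frac{\langle Bv,w\rangle}{\|v\|_\cY\|w\|_\cZ}.
\end{equation}
This constant is bounded from below under the parabolic step size restriction $\tau\lesssim h^2$, see \cite{And12,LM17,LRS26}. For $\tau\simeq h$ it is $O(h)$, see Remark~\ref{Rem:LBB}. We show that the optimality system is governed by a different quantity.

\paragraph{Model problem}
Our model problem is that of \cite{BRU}.

\begin{prob}\label{prob:model}
Let $I=(0,T)$, let $\Omega$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $\mu\in L_\infty(\Gamma)$ be positive a.e. Given $y_d\in L_2(\Omega)$, $\eta\in L_2(I\times\Gamma)$ and $\lambda>0$, minimize
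\[
 \tfrac12\|y(T)-y_d\|_{L_2(\Omega)}^2+\tfrac\lambda2\|u\|_{L_2(I\times\Omega)}^2
\]
subject to
\[
 \dot y-\Delta y=Ru\ \text{ in }I\times\Omega,\qquad \partial_\nu y+\mu y=\eta\ \text{ on }I\times\Gamma,\qquad y(0)=0.
\]
\end{prob}

We call the control \emph{fully distributed} if $R$ is the identity.

\paragraph{Main results}
Our constants involve two numbers. The first is $\kappa=(2+1/(\alpha_1T))^{1/2}$, where $\alpha_1$ is the lowest eigenvalue of the spatial operator; it stays bounded as $T\to\infty$. The second is the norm $\sigma$, in the energy space, of the spatial $L_2$-projection; it is bounded, e.g., for finite elements on quasi-uniform meshes. For fully distributed control we prove the following.
\begin{itemize}
\item The factor $1/\lambda$ in \eqref{eq:BRU} acts only on a part of the right-hand side that vanishes for the control problem. The norms $\|y\|_\cY$, $\|z\|_\cZ$ and $\|u\|_{\cZ'}$ are bounded by the data uniformly in $\lambda$. After adding one redundant equation, error and residual are equivalent with constants $\frac13$ and $5\kappa^2$ (Theorem~\ref{Thm:Opt}, Corollary~\ref{Cor:Apost}).
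\item For every time grid and all polynomial degrees, the discrete stability constant with respect to the target is an explicit number $\Lambda_\delta$ (Theorem~\ref{Thm:Disc}). The best quasi-optimality constant $C_\delta$ satisfies
\[
 \tfrac45(\Lambda_\delta/\kappa-1)\le C_\delta\le3\Lambda_\delta+15\kappa\sigma
\]
(Theorem~\ref{Thm:Apriori}). The control is measured through its Riesz representative in $\cZ$, and the state in the discrete norm \eqref{eq:dnorm}. The full norm is reached by postprocessing the state (Corollary~\ref{Cor:Full}). The estimate for the adjoint state contains neither $\lambda$ nor $\Lambda_\delta$.
\item For uniform steps $\tau$, degree $q$ in time and quasi-uniform meshes in space, $\Lambda_\delta$ is bounded uniformly in $\lambda$ if and only if $\tau\lesssim qh\sqrt T$. On any time grid, logarithmically many extra nodes give $\Lambda_\delta\le5\kappa$ (Section~\ref{Sec:5}).
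\end{itemize}
The main tool is that the scheme approximates exponentials within a factor $2$ of the best approximation, on all grids and for all degrees (Lemma~\ref{Lem:Exp}).

\begin{remark}
For general $R$, no stability bound in terms of $\gamma_P$ can be uniform in $\lambda$, see Remark~\ref{Rem:Sharp}. In that case, and with convex control constraints, Theorem~\ref{Thm:General} still removes $\beta$. With the postprocessed state, it improves the a priori constant of \cite{BRU}, in the norms used there, from $O(\lambda^{-2}\beta^{-3})$ to $O(\sigma^2\lambda^{-1})$.
\end{remark}

\paragraph{Organization of the paper}
Section~\ref{Sec:2} fixes the variational setting. The continuous optimality system is treated in Section~\ref{Sec:3}, its discretization and the error analysis in Section~\ref{Sec:4}. In Section~\ref{Sec:5} we evaluate $\Lambda_\delta$ for concrete grids. Section~\ref{Sec:6} summarizes and lists what remains open.

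%====================================================================
\section{Preliminaries}\label{Sec:2}
%====================================================================
\subsection{Space-time variational formulation of parabolic problems}
Let $H:=L_2(\Omega)$, $V:=H^1(\Omega)$, $a(v,w):=(\nabla v,\nabla w)_H+(\mu v,w)_{L_2(\Gamma)}$ and $\|v\|_V^2:=a(v,v)$. We identify $H$ with its dual, so that $V\subset H\subset V'$. The operator $A:V\to V'$ induced by $a$ has an $H$-orthonormal basis of eigenfunctions $\phi_i$ with eigenvalues $0<\alpha_1\le\alpha_2\le\cdots$. All arguments use only that $V\subset H$ is dense and compact, and that $a$ is symmetric, coercive and independent of time. We set
\begin{gather*}
 \cZ:=L_2(I;V),\qquad \cU:=L_2(I;H),\qquad \cY:=\{y\in\cZ:\dot y\in\cZ',\ y(0)=0\},\\
 \|y\|_\cY^2:=\|\dot y\|_{\cZ'}^2+\|y\|_\cZ^2+\|y(T)\|_H^2 .
\end{gather*}
Then $By:=\dot y+Ay$ defines an isometric isomorphism $B:\cY\to\cZ'$, see \cite{SS09,UP14} and \cite[Sec.~2.2]{BRU}. The same is true of $B^*:\cZ\to\cY'$ and $A:\cZ\to\cZ'$. With $Ey:=y(T)$, a bounded $R:\cU\to\cZ'$ and $f:=(\eta,\cdot)_{L_2(I\times\Gamma)}$, Problem~\ref{prob:model} takes the form \eqref{eq:OCP}. We allow any $f\in\cZ'$.

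\subsection{The Gramian}
Let $G:=B^{-*}E^*:H\to\cZ$, so that $G^*=EB^{-1}$. Integration by parts gives $(Gp)(t)=e^{-(T-t)A}p$, i.e.,
\[
 G\phi_i=e_{\alpha_i}\otimes\phi_i,\qquad e_\alpha(t):=e^{-\alpha(T-t)},\qquad s(\alpha):=\alpha\|e_\alpha\|_{L_2(I)}^2=\tfrac12(1-e^{-2\alpha T}).
\]
Put $\kappa^2:=2+1/(\alpha_1T)$. From $(1-e^{-x})^{-1}\le1+1/x$ we get $\kappa^{-2}\le s(\alpha_i)\le\frac12$, hence
\begin{equation}\label{eq:G}
 \kappa^{-1}\|p\|_H\le\|Gp\|_\cZ\le2^{-1/2}\|p\|_H .
\end{equation}
In particular, the range of $E^*$ is closed. It is therefore the annihilator of $\cY_0:=\{v\in\cY:v(T)=0\}$, and by the Hahn--Banach theorem
\begin{equation}\label{eq:dist}
 \|B^*w\|_{\cY_0'}=\dist_\cZ(w,GH)\qquad\text{for all }w\in\cZ .
\end{equation}
Using the embedding $\cZ\subset\cZ'$, we define the Gramian $W:=G^*G$ and
\[
 N:=G(\lambda+W)^{-1},\qquad M:=NG^* .
\]
The reduction of \eqref{eq:OCP} to an equation for $\lambda+W$ is the classical penalized Hilbert uniqueness method, see \cite{Boy13}. For eigenfunction expansions of terminal tracking problems, see \cite{HIK06}.

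\begin{lemma}\label{Lem:Modal}
The operators $M$ and $\mathrm{Id}-M$ have norm at most one on $\cZ$ and on $\cZ'$. Moreover,
\begin{gather}
 \|N\|_{H\to\cZ'}=\sup_i\frac{\sqrt{s(\alpha_i)}}{\lambda\alpha_i+s(\alpha_i)},\label{eq:N1}\\
 \|\lambda Nd\|_\cZ\le\|Gd\|_\cZ\quad(d\in H),\qquad \|\lambda Nd\|_\cZ\le\tfrac12\sqrt\lambda\,\|d\|_V\quad(d\in V).\label{eq:N2}
\end{gather}
\end{lemma}
\begin{proof}
For $w=\sum_iw_i\otimes\phi_i$ we have $\|w\|_\cZ^2=\sum_i\alpha_i\|w_i\|^2$ and $\|w\|_{\cZ'}^2=\sum_i\alpha_i^{-1}\|w_i\|^2$. Let $\omega_i:=\|e_{\alpha_i}\|^2=s(\alpha_i)/\alpha_i$. Then $W\phi_i=\omega_i\phi_i$ and $N\phi_i=(\lambda+\omega_i)^{-1}e_{\alpha_i}\otimes\phi_i$. This gives \eqref{eq:N1} and, since $2\sqrt{\lambda\omega_i}\le\lambda+\omega_i$, also \eqref{eq:N2}. On the coefficient $w_i$, the operator $M$ acts as $\omega_i/(\lambda+\omega_i)$ times the orthogonal projection onto the span of $e_{\alpha_i}$. This proves the first claim.
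\end{proof}

The proof does not use the particular form of $e_\alpha$, so it will also apply to the discrete problem.

%====================================================================
\section{Space-Time Variational Optimal Control Problem}\label{Sec:3}
%====================================================================
Unless stated otherwise, the control is fully distributed. Then $RR^*$ is the embedding $\cZ\subset\cZ'$, and $\gamma_P=1/\alpha_1$.

\subsection{First order optimality conditions}
By \cite[Sec.~3.2]{BRU}, the solution of \eqref{eq:OCP} is characterized by $u=z/\lambda$ and
\begin{equation}\label{eq:KKT}
 L\begin{pmatrix}y\\z\end{pmatrix}:=\begin{pmatrix}D&B^*\\B&-\lambda^{-1}\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}g\\f\end{pmatrix},\qquad D:=E^*E,
\end{equation}
with $g=E^*y_d$. We represent the control by
\[
 \psi:=A^{-1}u\in\cZ,\qquad\text{so that}\quad\|\psi\|_\cZ=\|u\|_{\cZ'} .
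\]
For $g=E^*y_d$, the first row of \eqref{eq:KKT} shows $z\in GH$. Hence $\psi\in GH$, i.e., $B^*\psi$ vanishes on $\cY_0$. We include this redundant equation in the system. For $\bx=(y,z,\psi)\in\cX:=\cY\times\cZ\times\cZ$, let
\begin{align*}
 \|\bx\|_\cX&:=\|y\|_\cY+\|z\|_\cZ+\|\psi\|_\cZ,\\
 \res_\lambda(\bx)&:=\|By-A\psi\|_{\cZ'}+\|Dy+B^*z\|_{\cY'}+\|(1+\lambda A)^{-1}(\lambda A\psi-z)\|_\cZ+\|B^*\psi\|_{\cY_0'} .
\end{align*}
The first three terms of $\res_\lambda$ belong to the state, adjoint and gradient equations.

\subsection{Well-posedness}

\begin{theorem}[Uniform well-posedness of the optimality system]\label{Thm:Opt}
Let the control be fully distributed and $\lambda>0$.
\begin{enumerate}
\item[(a)] For all $(g,f)\in\cY'\times\cZ'$, the system \eqref{eq:KKT} has a unique solution. With $u=z/\lambda$,
\begin{align}
 \max\{\|y\|_\cY,\|u\|_{\cZ'}\}&\le\|f\|_{\cZ'}+\kappa^2\|g\|_{\cY'}+\tfrac{\gamma_P}\lambda\|g\|_{\cY_0'},\label{eq:staby}\\
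 \|z\|_\cZ&\le\tfrac12\|f\|_{\cZ'}+\|g\|_{\cY'}.\label{eq:stabz}
\end{align}
For the control problem, i.e., for $g=E^*y_d$, we have $\|g\|_{\cY_0'}=0$ and
\begin{equation}\label{eq:stab}
 \max\{\|y\|_\cY,\|u\|_{\cZ'}\}\le\|f\|_{\cZ'}+\kappa\|y_d\|_H,\qquad\|z\|_\cZ\le\tfrac12\|f\|_{\cZ'}+\tfrac1{\sqrt2}\|y_d\|_H .
\end{equation}
\item[(b)] For all $\bx\in\cX$,
\[
 \tfrac13\res_\lambda(\bx)\le\|\bx\|_\cX\le5\kappa^2\res_\lambda(\bx).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Write $B^{-*}g=Gd+\zeta$ with $d\in H$ and $\zeta$ orthogonal to $GH$ in $\cZ$. By \eqref{eq:G} and \eqref{eq:dist}, $\|d\|_H\le\kappa\|g\|_{\cY'}$ and $\|\zeta\|_\cZ=\|g\|_{\cY_0'}$. Each coefficient $\zeta_i$ is orthogonal to $e_{\alpha_i}$, so $G^*\zeta=0$.

The first row of \eqref{eq:KKT} says $u=\zeta/\lambda+G\varphi$ with $\lambda\varphi=d-y(T)$. The second says $y=B^{-1}(f+u)$, so that $y(T)=G^*f+W\varphi$. Thus \eqref{eq:KKT} is equivalent to $(\lambda+W)\varphi=d-G^*f$, and its unique solution is given by
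\begin{equation}\label{eq:formula}
 u=\tfrac1\lambda\zeta+Nd-Mf,\qquad By=\tfrac1\lambda\zeta+Nd+(\mathrm{Id}-M)f,\qquad z=\zeta+\lambda Nd-\lambda NG^*f .
\end{equation}
By \eqref{eq:N1}, $\|N\|_{H\to\cZ'}\le\kappa$, and \eqref{eq:staby} follows from Lemma~\ref{Lem:Modal}. Since $\lambda Nd\in GH$ is orthogonal to $\zeta$, \eqref{eq:N2} gives $\|\zeta+\lambda Nd\|_\cZ\le\|g\|_{\cY'}$. Also, $\|\lambda NG^*f\|_\cZ\le\|GG^*f\|_\cZ\le\frac12\|f\|_{\cZ'}$. This proves \eqref{eq:stabz}. For $g=E^*y_d$ we have $d=y_d$ and $\zeta=0$, which gives \eqref{eq:stab}.

(b) Both $(1+\lambda A)^{-1}$ and $(1+\lambda A)^{-1}\lambda A$ have norm at most one on $\cZ$, and $\|D\|\le\frac12$. This gives the left inequality.

For the right one, denote the four expressions inside the norms of $\res_\lambda(\bx)$ by $r_1,\dots,r_4$ and their norms by $\varrho_1,\dots,\varrho_4$. By \eqref{eq:dist}, $\psi=G\chi+\zeta$ with $\chi\in H$ and $\|\zeta\|_\cZ=\varrho_4$. We have $B^{-*}Dy=GG^*By$, $By=A\psi+r_1$ and $G^*AG=s(A)$. Therefore
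\[
 z=B^{-*}r_2-GG^*By=B^{-*}r_2-Gs(A)\chi-GG^*(A\zeta+r_1).
\]
Inserting this into $r_3$ yields
\[
 r_3=G\,m(A)\chi+(1+\lambda A)^{-1}\big(\lambda A\zeta-B^{-*}r_2+GG^*(A\zeta+r_1)\big),\qquad m(\alpha):=\frac{\lambda\alpha+s(\alpha)}{1+\lambda\alpha}.
\]
Since $m(\alpha_i)\ge s(\alpha_i)\ge\kappa^{-2}$, we obtain
\[
 \kappa^{-2}\|G\chi\|_\cZ\le\varrho_3+\varrho_4+\varrho_2+\tfrac12(\varrho_4+\varrho_1)\le\tfrac32\res_\lambda(\bx).
\]
Finally, $\|\psi\|_\cZ\le\|G\chi\|_\cZ+\varrho_4$, $\|y\|_\cY\le\|\psi\|_\cZ+\varrho_1$ and $\|z\|_\cZ\le\frac12\|y\|_\cY+\varrho_2$. Hence $\|\bx\|_\cX\le(\frac{15}4\kappa^2+\frac52)\res_\lambda(\bx)$, and $\kappa^2\ge2$ completes the proof.
\end{proof}

Applying part (b) to an error gives an estimate that holds for any approximation, however it was computed.

\begin{corollary}[A posteriori estimate]\label{Cor:Apost}
Let $\bx=(y,z,\psi)$ solve the fully distributed control problem and let $\hat\bx=(\hat y,\hat z,\hat\psi)\in\cX$. Then $\frac13\hat\varrho\le\|\bx-\hat\bx\|_\cX\le5\kappa^2\hat\varrho$, where
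\[
 \hat\varrho:=\|f+A\hat\psi-B\hat y\|_{\cZ'}+\|E^*y_d-D\hat y-B^*\hat z\|_{\cY'}+\|(1+\lambda A)^{-1}(\lambda A\hat\psi-\hat z)\|_\cZ+\|B^*\hat\psi\|_{\cY_0'} .
\]
\end{corollary}

\begin{remark}[What cannot be improved]\label{Rem:Sharp}
(a) From \eqref{eq:formula} we also get $\|y\|_\cY+\|z\|_\cZ\le\frac32\|f\|_{\cZ'}+(1+\gamma_P/\lambda)\|g\|_{\cY'}$. Equality holds for $f=0$ and $g=B^*(\zeta_1\otimes\phi_1)$ with $\zeta_1\perp e_{\alpha_1}$. With sum norms on the product spaces, this shows $\|L^{-1}\|=1+\gamma_P/\lambda$ for $\lambda\le2\gamma_P$. So the order of \eqref{eq:BRU} in $\lambda$ is optimal as a bound for $\|L^{-1}\|$, and the last term in \eqref{eq:staby} is needed.

(b) The assumption on $R$ cannot be dropped. Let $\lambda\le\kappa^{-2}$. Since $G^*$ has a nontrivial kernel, there is $F\in\cZ'$ with $\|F\|_{\cZ'}=1$ and $\|G^*F\|_H^2=\lambda$. Take $Ru:=(u,u_0)_\cU F$ with $\|u_0\|_\cU=1$, $f=0$ and $y_d=\lambda^{-1/2}G^*F$. Then $\gamma_P=\|y_d\|_H=1$, but the optimal state has norm $\frac12\lambda^{-1/2}$.
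\end{remark}

\begin{remark}[Differences to existing results]\label{Rem:Diff1}
\leavevmode
\begin{enumerate}
\item[(a)] Mardal, Nielsen and Nordaas \cite{MNN} and Beigl, Sogn and Zulehner \cite{BSZ} prove robust well-posedness for problems with limited observation. They use $\lambda$-weighted norms and the strong form of the state equation. Our spaces have minimal regularity, and $\|\cdot\|_\cX$ does not contain $\lambda$.
\item[(b)] Langer, Steinbach and Yang \cite{LSY} use the norm of $\cZ'$ as the control cost. We keep the $L_2$ cost and use $\cZ'$ only to measure the control.
\item[(c)] Error-residual relations for general linear-quadratic problems, and their dependence on $\lambda$, are studied in \cite{GKVW25}. Corollary~\ref{Cor:Apost} is specific to Problem~\ref{prob:model} and rests on the fourth residual.
\end{enumerate}
\end{remark}

%====================================================================
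\section{Space-Time Discretization}\label{Sec:4}
%====================================================================
\subsection{Petrov--Galerkin discretization of the PDE}
Let $0=t_0<\dots<t_K=T$ be any grid, with steps $\tau_k:=t_k-t_{k-1}$ and degrees $q_k\ge1$. Let $V_\tau$ consist of the continuous functions that vanish at $0$ and are polynomials of degree at most $q_k$ on the $k$th interval. Let $Q_\tau$ consist of the piecewise polynomials of degrees at most $q_k-1$. For any finite-dimensional space $\{0\}\ne V_h\subset V$, we set
\[
 \cY_\delta:=V_\tau\otimes V_h,\qquad\cZ_\delta=\cU_\delta:=Q_\tau\otimes V_h .
\]
The scheme of \cite{BRU} is the case of uniform steps and $q_k=1$. We write $\cE_\cY(\cdot)$, $\cE_\cZ(\cdot)$ and $\cE_\cU(\cdot)$ for the best approximation errors from these spaces in the norms of $\cY$, $\cZ$ and $\cU$.

Let $\Pi_t$ be the $L_2(I)$-projection onto $Q_\tau$. Let $\Pi_h$ be the $H$-projection onto $V_h$, extended to $V'$, and $\Pi_a$ the $a$-orthogonal projection. The operator $A_h:=\Pi_hA|_{V_h}$ satisfies $A_h\Pi_a=\Pi_hA$, and its eigenvalues are at least $\alpha_1$. We set
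\[
 \sigma:=\|\Pi_h\|_{V\to V}=\|\mathrm{Id}-\Pi_h\|_{V\to V}\ge1;
\]
the equality holds for every nontrivial bounded projection in a Hilbert space \cite{XZ03}. For $w\in\cZ$, both $\|w-\Pi_tw\|_\cZ$ and $\|w-\Pi_aw\|_\cZ$ are at most $\cE_\cZ(w)$. Consequently,
\begin{equation}\label{eq:proj}
 \|w-\Pi_hw\|_\cZ\le\sigma\cE_\cZ(w),\qquad\|(\Pi_h-\Pi_a)w\|_\cZ\le\sigma\cE_\cZ(w).
\end{equation}
The discrete dual seminorm is $|F|_h:=\|A_h^{-1}\Pi_hF\|_\cZ\le\|F\|_{\cZ'}$. For $F\in L_2(I;V_h)$ we also have $\|F\|_{\cZ'}\le\sigma|F|_h$. In the spirit of \cite{UP14}, let
\begin{equation}\label{eq:dnorm}
 \|v\|_\delta^2:=|\dot v|_h^2+\|\Pi_tv\|_\cZ^2+\|v(T)\|_H^2\le\|v\|_\cY^2 .
\end{equation}
For $v\in\cY_\delta$ we have $2(\dot v,\Pi_tv)_\cU=2(\dot v,v)_\cU=\|v(T)\|_H^2$. Expanding the squares gives
\begin{equation}\label{eq:diso}
 |\Pi_tBv|_h=\|v\|_\delta,\qquad|Bv|_h\ge\sigma^{-1}\|v\|_\cY\qquad(v\in\cY_\delta).
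\end{equation}
Hence the Petrov--Galerkin problem is uniquely solvable, and \eqref{eq:LBB} reads $\beta=\inf_{v\in\cY_\delta}\|v\|_\delta/\|v\|_\cY\le1$.

The next lemma collects standard estimates for the state, for general $R$. It includes the minimal residual approximation of \cite{And13,SW21}, which serves as our postprocessing step.

\begin{lemma}\label{Lem:State}
Let $By=f+Ru$ and $u_\delta\in\cU$. Let $y_\delta\in\cY_\delta$ be the Petrov--Galerkin solution with right-hand side $f+Ru_\delta$, and let $\tilde y_\delta$ minimize $|Bv-f-Ru_\delta|_h$ over $v\in\cY_\delta$. Then
\[
 \max\big\{\|y-y_\delta\|_\delta,\ \beta\|y-y_\delta\|_\cY,\ \sigma^{-1}\|y-\tilde y_\delta\|_\cY\big\}\le2\cE_\cY(y)+|R(u-u_\delta)|_h .
\]
\end{lemma}
\begin{proof}
Let $v\in\cY_\delta$ be the best approximation of $y$ and $F:=B(y-v)-R(u-u_\delta)$. Then $\Pi_t\Pi_hB(y_\delta-v)=\Pi_t\Pi_hF$. Moreover, $B(\tilde y_\delta-v)$ is the $|\cdot|_h$-orthogonal projection of $F$ onto $B\cY_\delta$. By \eqref{eq:diso}, each of $\|y_\delta-v\|_\delta$, $\beta\|y_\delta-v\|_\cY$ and $\sigma^{-1}\|\tilde y_\delta-v\|_\cY$ is at most $|F|_h\le\cE_\cY(y)+|R(u-u_\delta)|_h$. The triangle inequality gives the claim.
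\end{proof}

\subsection{Petrov--Galerkin discretization of the adjoint problem}
Define $G_\delta:H\to\cZ_\delta$ by
\[
 \langle Bv,G_\delta p\rangle=(v(T),p)_H\qquad\text{for all }v\in\cY_\delta .
\]
Then $G_\delta=G_\delta\Pi_h$, and $G_\delta^*F\in V_h$ is the terminal value of the Petrov--Galerkin solution with right-hand side $F$. The general theory bounds $\|Gp-G_\delta p\|_\cZ$ by $\beta^{-1}\cE_\cZ(Gp)$. Our aim is to remove $\beta$, using that $Gp$ solves a homogeneous equation. We begin with a single step for a scalar equation.

\begin{lemma}[One step]\label{Lem:Step}
Let $x>0$ and $q\ge1$. Let $\|\cdot\|$ be the norm of $L_2(0,x)$ and $\Pi$ the orthogonal projection onto the polynomials of degree less than $q$. Set $w(t):=e^{-t}$ and $\varepsilon:=\|w-\Pi w\|$. There is a unique polynomial $v$ of degree at most $q$ with $\dot v+\Pi v=0$ and $v(0)=1$. With $\rho_q(x):=v(x)$, the following holds.
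\begin{enumerate}
\item[(i)] $\|\Pi(v-w)\|^2+\frac12|v(x)-w(x)|^2\le\varepsilon^2$.
\item[(ii)] If $x\le3q$, then $\|\Pi\int_0^{\,\cdot}(w-\Pi w)\|^2\le\frac34\varepsilon^2$. If $x>3q$, then $\sqrt2\,w(x)\le\frac12\varepsilon$.
\item[(iii)] $\frac1{16}\min\{x,1,q^2/x\}\le1-|\rho_q(x)|\le4\min\{x,1,q^2/x\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Testing $\dot v+\Pi v=0$ with $v$ gives
\begin{equation}\label{eq:energy}
 \tfrac12v(x)^2+\|\Pi v\|^2=\tfrac12v(0)^2 .
\end{equation}
This implies uniqueness, and hence existence.

Let $\ell_j$ be the Legendre polynomials on $(0,x)$ with $\ell_j(0)=1$. Put $\ell_{-1}:=\ell_0$ and $c_j:=2(2j+1)/x$. Then $\|\ell_j\|^2=2/c_j$ and $c_j\int_0^t\ell_j=\ell_{j-1}(t)-\ell_{j+1}(t)$. A function $F$ with moments $F_j:=\int_0^xF\ell_j$ therefore satisfies
\begin{equation}\label{eq:Leg}
 F=\tfrac12\sum_{j\ge0}c_jF_j\ell_j,\qquad\|F\|^2=\tfrac12\sum_{j\ge0}c_jF_j^2,\qquad\int_0^{\,\cdot}F=\tfrac12\sum_{j\ge0}F_j(\ell_{j-1}-\ell_{j+1}).
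\end{equation}
Let $m_j$ and $n_j$ be the moments of $w$ and $\Pi v$, so that $n_q=0$. Put $m_{-1}:=2-m_0$ and $n_{-1}:=2-n_0$. Comparing coefficients in $w=1-\int_0^{\,\cdot}w$ and $v=1-\int_0^{\,\cdot}\Pi v$ yields
\begin{equation}\label{eq:rec}
 m_{j-1}-m_{j+1}=c_jm_j\quad(j\ge0),\qquad n_{j-1}-n_{j+1}=c_jn_j\quad(0\le j<q).
\end{equation}
Also, $w(x)=1-m_0$ and $v(x)=1-n_0$. By Rodrigues' formula and integration by parts,
\[
 m_j=\frac1{j!\,x^j}\int_0^xe^{-t}\big(t(x-t)\big)^j\dt=\frac1{(j-1)!\,x^{j-1}}\int_0^xe^{-t}\big(t(x-t)\big)^{j-1}\,\frac{x-2t}x\dt,
\]
the second form for $j\ge1$. Thus $0<m_j\le m_{j-1}$ for $j\ge1$. By \eqref{eq:rec}, the following sum telescopes:
\begin{equation}\label{eq:eps}
 \varepsilon^2=\tfrac12\sum_{j\ge q}c_jm_j^2=\tfrac12m_{q-1}m_q\ge\tfrac12m_q^2 .
\end{equation}

(i) For $-1\le j\le q$ let $d_j:=\pm(-1)^j(n_j-m_j)$, with one common sign chosen so that $d_0\ge0$. Then $d_{-1}=d_0$, and $d_{j+1}=d_{j-1}+c_jd_j$ for $0\le j<q$. We claim that $0\le d_{j+1}-d_j\le c_jd_j$ for these $j$. This is clear for $j=0$. The induction step follows from
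\[
 d_{j+1}-d_j=c_jd_j-(d_j-d_{j-1}),\qquad0\le d_j-d_{j-1}\le c_{j-1}d_{j-1}\le c_jd_j .
\]
In particular, $0\le d_{q-1}\le d_q=m_q$. Telescoping again and using \eqref{eq:eps}, we get
\[
 \|\Pi(v-w)\|^2+\tfrac12|v(x)-w(x)|^2=\tfrac12\sum_{j=0}^{q-1}c_jd_j^2+\tfrac12d_0^2=\tfrac12d_{q-1}d_q\le\tfrac12m_q^2\le\varepsilon^2 .
\]

(ii) By \eqref{eq:Leg}, $\Pi\int_0^{\,\cdot}(w-\Pi w)=\frac12m_q\ell_{q-1}$. Since $\varepsilon^2\ge\frac12c_qm_q^2$, its squared norm is
\[
 \frac{m_q^2}{2c_{q-1}}\le\frac{\varepsilon^2}{c_{q-1}c_q}=\frac{x^2\varepsilon^2}{16q^2-4},
\]
which is at most $\frac34\varepsilon^2$ for $x\le3q$. If $x>3q\ge2q+1$, Jensen's inequality in the first formula for $m_q$ gives $m_q\ge e^{-x/2}x^{q+1}q!/(2q+1)!\ge e^{-x/2}$. With \eqref{eq:eps}, it follows that $\sqrt2e^{-x}\le\sqrt2e^{-3/2}m_q\le2e^{-3/2}\varepsilon\le\frac12\varepsilon$.

(iii) Running \eqref{eq:rec} backwards from $n_q=0$ shows that $n_{-1},\dots,n_{q-1}$ are positive multiples of $n_{q-1}$. As $n_{-1}+n_0=2$, they are positive. The subsequences with even and with odd indices both decrease, so $n_j\le2$. Since $n_{-1}=1+\rho_q(x)$ and $n_0=1-\rho_q(x)$,
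\[
 \theta:=1-|\rho_q(x)|=\min\{n_{-1},n_0\}\le1 .
\]
From $c_0n_0\le n_{-1}\le2$ we get $\theta\le x$. The subsequence that contains $n_q=0$ has a first element of at most $2\sum_{j=0}^{q-1}c_j=4q^2/x$. This proves the upper bound.

For $q=1$, the lower bound follows from $\theta=\min\{2x,4\}/(2+x)$. Now let $2\le i\le q$. Call an index \emph{small} if it belongs to the subsequence starting with $\theta$, and \emph{large} if it belongs to the other one, which starts with $2-\theta\ge1$. For small $j$ we have $n_j\le\theta$. By \eqref{eq:rec}, every large $j$ with $0\le j<i$ therefore satisfies
\[
 n_j\ge1-\theta\sum_{l=0}^{i-1}c_l=1-2\theta i^2/x .
\]
If $\theta\le x/(4i^2)$, these $n_j$ are at least $\frac12$, and summing \eqref{eq:rec} over them gives
\[
 \theta\ge\sum_{0\le j<i,\ j\text{ large}}c_jn_j\ge\frac{i(i-1)}{2x}\ge\frac{i^2}{4x}.
\]
In either case, $\theta\ge\frac14\min\{x/i^2,i^2/x\}$. The lower bound follows by choosing $i=2$ for $x\le4$, $i=\lfloor\sqrt x\rfloor$ for $4<x\le q^2$, and $i=q$ for $x>q^2$.
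\end{proof}

For $\alpha>0$, let $v_\alpha$ be the continuous piecewise polynomial of degrees $q_k$ with $\dot v_\alpha=\alpha\Pi_tv_\alpha$ and $v_\alpha(T)=1$. Set $e_{\alpha,\delta}:=\Pi_tv_\alpha$. For $v\in V_\tau$,
\[
 \int_I(\dot v+\alpha v)e_{\alpha,\delta}\dt=\int_I(\dot vv_\alpha+v\dot v_\alpha)\dt=v(T).
\]
Together with \eqref{eq:energy}, this shows that every eigenpair $(\alpha,\phi)$ of $A_h$ satisfies
\begin{equation}\label{eq:sdelta}
 G_\delta\phi=e_{\alpha,\delta}\otimes\phi,\qquad s_\delta(\alpha):=\alpha\|e_{\alpha,\delta}\|_{L_2(I)}^2=\frac12\Big(1-\prod_{k=1}^K\rho_{q_k}(\alpha\tau_k)^2\Big)\in\big(0,\tfrac12\big].
\end{equation}
In particular, $\|G_\delta\|_{H\to\cZ}\le2^{-1/2}$.

\begin{lemma}[Near-best approximation of exponentials]\label{Lem:Exp}
For all grids, all degrees and all $\alpha>0$,
\[
 \|e_\alpha-e_{\alpha,\delta}\|_{L_2(I)}\le2\|e_\alpha-\Pi_te_\alpha\|_{L_2(I)} .
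\]
\end{lemma}
\begin{proof}
We use an energy argument up to the first long step. The best approximation error on that step then controls everything that follows.

Take $\alpha(T-t)$ as the new time variable. Number its intervals in increasing order, with nodes $\hat t_k$, lengths $x_k$ and degrees $q_k$, and write $\Pi$ for the projection. Then $e_\alpha$ becomes $w(t)=e^{-t}$, and $v_\alpha$ becomes the solution $v$ of $\dot v+\Pi v=0$, $v(0)=1$. Let $\varepsilon_k$ be the norm of $w-\Pi w$ on the $k$th interval. By linearity, Lemma~\ref{Lem:Step} applies on each interval.

Let $P_k[c]$ be the projection of the discrete solution that starts at $\hat t_k$ with value $c$, extended by zero to the left. By \eqref{eq:energy}, $\|P_k[c]\|^2\le\frac12c^2$. Let $n$ be the first index with $x_n>3q_n$, or $n=K+1$ if there is none.

The function $\tilde w:=1-\int_0^{\,\cdot}\Pi w$ agrees with $w$ at all nodes. The difference $\vartheta:=v-\tilde w$ satisfies
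\[
 \vartheta(0)=0,\qquad\dot\vartheta=-\Pi(v-w),\qquad\dot\vartheta+\Pi\vartheta=\Pi(w-\tilde w).
\]
We square the last identity and integrate over $(0,\hat t_{n-1})$. With $c_1:=(v-w)(\hat t_{n-1})$, Lemma~\ref{Lem:Step}(ii) gives
\begin{equation}\label{eq:short}
 \|\Pi(v-w)\|_{L_2(0,\hat t_{n-1})}^2+c_1^2\le\tfrac34\sum_{k<n}\varepsilon_k^2 .
\end{equation}

Suppose that $n\le K$. Let $\hat v$ be the discrete solution that starts at $\hat t_{n-1}$ with value $w(\hat t_{n-1})$, and let $c_2:=(\hat v-w)(\hat t_n)$. By linearity, $\Pi(v-w)=F_1+F_2+F_3$ with
\begin{align*}
 F_1&:=\mathbf 1_{(0,\hat t_{n-1})}\Pi(v-w)+P_{n-1}[c_1],\\
 F_2&:=\mathbf 1_{(\hat t_{n-1},\hat t_n)}\Pi(\hat v-w)+P_n[c_2],\\
 F_3&:=P_n[w(\hat t_n)]-\mathbf 1_{(\hat t_n,\hat t_K)}\Pi w .
\end{align*}
By \eqref{eq:short}, $\|F_1\|^2\le\frac34\sum_{k<n}\varepsilon_k^2$. Parts (i) and (ii) of Lemma~\ref{Lem:Step} give $\|F_2\|\le\varepsilon_n$ and $\|F_3\|\le\sqrt2\,w(\hat t_n)\le\frac12\varepsilon_n$. By the Cauchy--Schwarz inequality,
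\[
 \|\Pi(v-w)\|^2\le\big(\tfrac34+\tfrac94\big)\sum_{k\le n}\varepsilon_k^2\le3\|w-\Pi w\|^2 .
\]
For $n=K+1$, the final bound follows directly from \eqref{eq:short}. We conclude with $\|w-\Pi v\|^2=\|w-\Pi w\|^2+\|\Pi(v-w)\|^2$.
\end{proof}

\begin{proposition}[Quasi-optimality of the adjoint scheme]\label{Prop:Adj}
For all grids, all degrees and all $p\in H$,
\[
 \|\Pi_hGp-G_\delta p\|_\cZ\le5\sigma\cE_\cZ(Gp),\qquad\|Gp-G_\delta p\|_\cZ\le6\sigma\cE_\cZ(Gp).
\]
\end{proposition}
\begin{proof}
Let $z:=Gp$, $z_h(t):=e^{-(T-t)A_h}\Pi_hp$ and $\vartheta:=\Pi_hz-z_h$. Then $\vartheta(T)=0$ and $-\dot\vartheta+A_h\vartheta=A_h(\Pi_h-\Pi_a)z$. Testing with $\vartheta$ and using \eqref{eq:proj} gives $\|\vartheta\|_\cZ\le\sigma\cE_\cZ(z)$. We apply Lemma~\ref{Lem:Exp} to each eigenvector of $A_h$ and obtain
\[
 \|z_h-G_\delta p\|_\cZ\le2\|z_h-\Pi_tz_h\|_\cZ\le2\|\vartheta\|_\cZ+2\|\Pi_h(z-\Pi_tz)\|_\cZ\le4\sigma\cE_\cZ(z).
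\]
Both claims follow from the triangle inequality and \eqref{eq:proj}.
\end{proof}

\subsection{The discrete optimality system}
The discrete system of \cite{BRU} asks for $(y_\delta,z_\delta)\in\cY_\delta\times\cZ_\delta$ and $u_\delta=z_\delta/\lambda$ such that
\begin{subequations}\label{eq:dKKT}
\begin{align}
 \langle By_\delta,w\rangle&=\langle f+u_\delta,w\rangle&&\text{for all }w\in\cZ_\delta,\\
 \langle Bv,z_\delta\rangle&=(y_d-y_\delta(T),v(T))_H&&\text{for all }v\in\cY_\delta .
\end{align}
\end{subequations}
We set $\psi_\delta:=A_h^{-1}u_\delta\in\cZ_\delta$, so that $\|\psi_\delta\|_\cZ=|u_\delta|_h$. Let $W_\delta:=G_\delta^*G_\delta$ on $V_h$, $N_\delta:=G_\delta(\lambda+W_\delta)^{-1}$ and $M_\delta:=N_\delta G_\delta^*=M_\delta\Pi_h$. By \eqref{eq:sdelta}, Lemma~\ref{Lem:Modal} holds for these operators on $V_h$ and $L_2(I;V_h)$, with $|\cdot|_h$ in place of $\|\cdot\|_{\cZ'}$. The norm in \eqref{eq:N1} becomes
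\begin{equation}\label{eq:Lambda}
 \Lambda_\delta:=\max_{\alpha\in\spec(A_h)}\frac{\sqrt{s_\delta(\alpha)}}{\lambda\alpha+s_\delta(\alpha)} .
\end{equation}

\begin{theorem}[Well-posedness of the discrete optimality system]\label{Thm:Disc}
For all grids, degrees and $\lambda>0$, the system \eqref{eq:dKKT} has a unique solution, and
\[
 \max\{\|y_\delta\|_\delta,\|\psi_\delta\|_\cZ\}\le\|f\|_{\cZ'}+\Lambda_\delta\|y_d\|_H,\qquad\|z_\delta\|_\cZ\le\tfrac12\|f\|_{\cZ'}+\tfrac1{\sqrt2}\|y_d\|_H .
\]
For $f=0$, there is a target with $\|y_d\|_H=1$ and $\|y_\delta\|_\delta=\|\psi_\delta\|_\cZ=\Lambda_\delta$.
\end{theorem}
\begin{proof}
The second equation says $u_\delta=G_\delta\varphi_\delta$ with $\lambda\varphi_\delta=\Pi_hy_d-y_\delta(T)$. The first determines $y_\delta$ from $u_\delta$, with $y_\delta(T)=G_\delta^*f+W_\delta\varphi_\delta$. So the unique solution is given by
\begin{equation}\label{eq:udelta}
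 u_\delta=N_\delta(\Pi_hy_d-G_\delta^*f)=N_\delta\Pi_hy_d-M_\delta\Pi_hf .
\end{equation}
By \eqref{eq:diso}, $\|y_\delta\|_\delta=|\Pi_t(f+u_\delta)|_h\le|N_\delta\Pi_hy_d+(\mathrm{Id}-M_\delta)\Pi_hf|_h$. The bounds now follow from Lemma~\ref{Lem:Modal}. For the last claim, take for $y_d$ a normalized eigenvector at which \eqref{eq:Lambda} is attained.
\end{proof}

\subsection{Error analysis}
For the solution $\bx=(y,z,\psi)$ of the control problem, let
\begin{align*}
 \err_\delta&:=\|y-y_\delta\|_\delta+\|z-z_\delta\|_\cZ+\|\psi-\psi_\delta\|_\cZ,\\
 \cE&:=\cE_\cY(y)+\cE_\cZ(z)+\cE_\cZ(\psi)=\dist_\cX(\bx,\cY_\delta\times\cZ_\delta\times\cZ_\delta).
\end{align*}
We shall use the terminal defect $\xi:=\Pi_hy(T)-G_\delta^*By=(\Pi_hG^*-G_\delta^*)By$. The right-hand side vanishes if $y$ is replaced by an element of $\cY_\delta$. Since $G$ and $G_\delta$ have norm at most $2^{-1/2}$,
\begin{equation}\label{eq:xi}
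 \|\xi\|_H\le\sqrt2\,\cE_\cY(y).
\end{equation}

\begin{theorem}[Sharp a priori estimate]\label{Thm:Apriori}
Let the control be fully distributed. For all grids, degrees and $\lambda>0$,
\begin{align}
 \|z-z_\delta\|_\cZ&\le\cE_\cY(y)+6\sigma\cE_\cZ(z),\label{eq:apz}\\
 \err_\delta&\le(3\Lambda_\delta+15\kappa\sigma)\,\cE.\label{eq:ap}
\end{align}
Conversely, if $\err_\delta\le C_\delta\cE$ holds for $f=0$ and all $y_d\in H$, then $C_\delta\ge\frac45(\Lambda_\delta/\kappa-1)$.
\end{theorem}
\begin{proof}
\emph{Step 1: an error identity.} With $\varphi:=(y_d-y(T))/\lambda\in H$ and $\chi:=A^{-1}\varphi$, we have $u=G\varphi$, $z=\lambda G\varphi$ and $\psi=G\chi$. Inserting $y_d=\lambda\varphi+y(T)$ and $f=By-u$ into \eqref{eq:udelta} gives
\[
 u_\delta=N_\delta\xi+\lambda N_\delta\Pi_h\varphi+M_\delta\Pi_hu .
\]
Every $\hat\varphi\in V_h$ satisfies $G_\delta\hat\varphi=\lambda N_\delta\hat\varphi+M_\delta G_\delta\hat\varphi$. Hence
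\begin{equation}\label{eq:id}
 \Pi_hu-u_\delta=(\mathrm{Id}-M_\delta)(\Pi_hu-G_\delta\hat\varphi)-N_\delta\xi-\lambda N_\delta(\Pi_h\varphi-\hat\varphi).
\end{equation}

\emph{Step 2: the adjoint state.} Choose $\hat\varphi=\Pi_h\varphi$ and multiply \eqref{eq:id} by $\lambda$. Lemma~\ref{Lem:Modal}, Proposition~\ref{Prop:Adj} and \eqref{eq:xi} give
\begin{equation}\label{eq:zh}
 \|\Pi_hz-z_\delta\|_\cZ\le5\sigma\cE_\cZ(z)+\cE_\cY(y).
\end{equation}
With \eqref{eq:proj}, this proves \eqref{eq:apz}.

\emph{Step 3: the control.} We claim that
\begin{equation}\label{eq:uh}
 |u-u_\delta|_h\le(\sqrt2\Lambda_\delta+5\kappa\sigma)\,\cE .
\end{equation}
If $\lambda\alpha_1\ge1$, this follows from \eqref{eq:zh}, because $|u-u_\delta|_h\le(\lambda\alpha_1)^{-1}\|\Pi_hz-z_\delta\|_\cZ$.

Let $\lambda\alpha_1<1$. We now choose $\hat\varphi:=A_h\Pi_h\chi$ and estimate the three terms in \eqref{eq:id}. Since $A_h$ commutes with $G_\delta$ on $V_h$, Proposition~\ref{Prop:Adj} gives
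\[
 |\Pi_hu-G_\delta\hat\varphi|_h=\|\Pi_a(\psi-G_\delta\chi)\|_\cZ\le6\sigma\cE_\cZ(\psi).
\]
By \eqref{eq:xi}, $|N_\delta\xi|_h\le\sqrt2\Lambda_\delta\cE_\cY(y)$. For the third term, let $\vartheta:=(\Pi_a-\Pi_h)\psi$. Then $\Pi_h\varphi-\hat\varphi=A_h\vartheta(T)$, and \eqref{eq:N2} yields
\[
 |\lambda N_\delta(\Pi_h\varphi-\hat\varphi)|_h=\|\lambda N_\delta\vartheta(T)\|_\cZ\le\tfrac12\sqrt\lambda\,\|\vartheta(T)\|_V .
\]
The function $\psi$ solves $\dot\psi=A\psi=u$, so $\lambda\dot\psi=z\in\cZ$. By \eqref{eq:proj}, $\|\vartheta\|_\cZ\le\sigma\cE_\cZ(\psi)$ and $\lambda\|\dot\vartheta\|_\cZ\le\sigma\cE_\cZ(z)$. We integrate the derivative of $t\|\vartheta(t)\|_V^2$ over $I$ and use $\lambda/T<1/(\alpha_1T)\le\kappa^2$. This gives
\[
 \lambda\|\vartheta(T)\|_V^2\le\tfrac\lambda T\|\vartheta\|_\cZ^2+2\lambda\|\vartheta\|_\cZ\|\dot\vartheta\|_\cZ\le\kappa^2\sigma^2\big(\cE_\cZ(\psi)+\cE_\cZ(z)\big)^2 .
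\]
As $\kappa\ge\sqrt2$, we have $6+\kappa/2\le5\kappa$, and \eqref{eq:uh} follows.

\emph{Step 4: the upper bound.} Since $\|\Pi_a\psi-\psi_\delta\|_\cZ=|u-u_\delta|_h$, we have $\|\psi-\psi_\delta\|_\cZ\le\cE_\cZ(\psi)+|u-u_\delta|_h$. Adding \eqref{eq:apz} and the bound of Lemma~\ref{Lem:State} gives $\err_\delta\le2|u-u_\delta|_h+6\sigma\cE$. Now \eqref{eq:uh} implies \eqref{eq:ap}.

\emph{Step 5: the lower bound.} Take $f=0$ and the target from Theorem~\ref{Thm:Disc}. By \eqref{eq:stab}, $\|y\|_\cY\le\kappa$, $\|\psi\|_\cZ\le\kappa$ and $\|z\|_\cZ\le2^{-1/2}\le\kappa/2$. Hence $\cE\le\frac52\kappa$, while $\err_\delta\ge2(\Lambda_\delta-\kappa)$.
\end{proof}

\begin{corollary}[Mesh-independent norms]\label{Cor:Full}
In the setting of Theorem~\ref{Thm:Apriori}, let $C:=3\Lambda_\delta+15\kappa\sigma$ and let $\tilde y_\delta$ be as in Lemma~\ref{Lem:State}. Then
\begin{gather*}
 \|\bx-(\tilde y_\delta,z_\delta,\psi_\delta)\|_\cX\le\sigma C\,\cE,\qquad\|\bx-(y_\delta,z_\delta,\psi_\delta)\|_\cX\le\beta^{-1}C\,\cE,\\
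 \sqrt\lambda\,\|u-u_\delta\|_\cU\le\sqrt\lambda\,\cE_\cU(u)+C\,\cE .
\end{gather*}
\end{corollary}
\begin{proof}
For the first line, use the other two bounds of Lemma~\ref{Lem:State} in Step~4. The second line follows from \eqref{eq:zh} and \eqref{eq:uh}, because $\|u-\Pi_hu\|_\cU\le\cE_\cU(u)$ and $\lambda\|\Pi_hu-u_\delta\|_\cU^2\le\|\Pi_hz-z_\delta\|_\cZ\,|u-u_\delta|_h$.
\end{proof}

The next statement shows that no blow-up in $\lambda$ is hidden in $\cE$.

\begin{corollary}[Uniform convergence]\label{Cor:Conv}
Let the control be fully distributed. Consider a sequence of discretizations with bounded $\sigma$, along which $\cE_\cY(v)\to0$ and $\cE_\cZ(w)\to0$ for all $v\in\cY$, $w\in\cZ$. Then $\sup_{\lambda>0}\err_\delta\to0$ for all $(y_d,f)\in H\times\cZ'$ if and only if $\sup_{\lambda>0}\Lambda_\delta$ is bounded along the sequence.
\end{corollary}
\begin{proof}
Suppose that the data involve only finitely many $\phi_i$. By \eqref{eq:formula} and \eqref{eq:stab}, the solutions for all $\lambda$ then lie in a bounded subset of one finite-dimensional subspace of $\cX$. Hence $\sup_\lambda\cE\to0$. Such data are dense, so \eqref{eq:stab} extends this to all data. Sufficiency now follows from \eqref{eq:ap}.

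Conversely, $\sup_\lambda\Lambda_\delta$ is finite for each fixed discretization, since $s_\delta>0$. Uniform convergence and \eqref{eq:stab} therefore imply that the maps $y_d\mapsto\psi_\delta$, for $f=0$, are pointwise bounded over all $\delta$ and $\lambda$. Their norms are the numbers $\Lambda_\delta$, so the uniform boundedness principle applies.
\end{proof}

\subsection{General control operators and control constraints}
Now let $R:\cU\to\cZ'$ be any bounded operator, so that $\gamma_P=\|R\|^2$. Let $\cU^{\rm ad},\cU_\delta^{\rm ad}\subset\cU$ be nonempty, closed and convex. We minimize \eqref{eq:OCP} over $\cU^{\rm ad}$, and its counterpart with the Petrov--Galerkin state over $\cU_\delta^{\rm ad}$. Both problems are strongly convex, and their solutions satisfy
\begin{align*}
 z&=G(y_d-y(T)),&u&=\Proj_{\cU^{\rm ad}}(R^*z/\lambda),\\
 z_\delta&=G_\delta(y_d-y_\delta(T)),&u_\delta&=\Proj_{\cU_\delta^{\rm ad}}(R^*z_\delta/\lambda).
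\end{align*}
Let $\tilde u:=\Proj_{\cU_\delta^{\rm ad}}(R^*z/\lambda)$. In the setting of \cite{BRU}, i.e., for $\cU^{\rm ad}=\cU$ and $\cU_\delta^{\rm ad}=\cU_\delta$, we have $\|u-\tilde u\|_\cU=\cE_\cU(u)$. For the variational discretization $\cU_\delta^{\rm ad}=\cU^{\rm ad}$ of \cite{Hin05}, we have $\tilde u=u$.

\begin{theorem}[A priori estimate without LBB condition]\label{Thm:General}
Let
\[
 \Theta:=\sqrt2\,\cE_\cY(y)+6\sigma\sqrt{\gamma_P/\lambda}\;\cE_\cZ(z)+\sqrt{\gamma_P}\,\|u-\tilde u\|_\cU .
\]
For all grids, degrees and $\lambda>0$,
\begin{gather*}
 \|u-u_\delta\|_\cU\le\|u-\tilde u\|_\cU+\lambda^{-1/2}\Theta,\qquad\|z-z_\delta\|_\cZ\le6\sigma\cE_\cZ(z)+\Theta,\\
 \max\{\|y-y_\delta\|_\delta,\ \sigma^{-1}\|y-\tilde y_\delta\|_\cY\}\le2\cE_\cY(y)+\sqrt{\gamma_P}\,\|u-u_\delta\|_\cU .
\end{gather*}
\end{theorem}
\begin{proof}
We combine the usual monotonicity argument, see, e.g., \cite{Hin05}, with Proposition~\ref{Prop:Adj}. Let $\zeta:=z-G_\delta(y_d-y(T))$, $\pi:=\Pi_hy(T)-y_\delta(T)$ and $e:=u_\delta-\tilde u$. Then $\|\zeta\|_\cZ\le6\sigma\cE_\cZ(z)$ and
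\[
 z_\delta-z=G_\delta\pi-\zeta,\qquad\pi=\xi+G_\delta^*R(u-\tilde u)-G_\delta^*Re .
\]
Projections onto closed convex sets are firmly nonexpansive, so $\lambda\|e\|_\cU^2\le\langle Re,z_\delta-z\rangle$. Inserting both identities and using \eqref{eq:xi}, we get
\[
 \lambda\|e\|_\cU^2+\|\pi\|_H^2\le\big(\xi+G_\delta^*R(u-\tilde u),\pi\big)_H-\langle Re,\zeta\rangle\le\Theta\,\big(\lambda\|e\|_\cU^2+\|\pi\|_H^2\big)^{1/2}.
\]
Thus $\sqrt\lambda\|e\|_\cU\le\Theta$ and $\|\pi\|_H\le\Theta$, which gives the first two bounds. The third is Lemma~\ref{Lem:State}.
\end{proof}

\begin{remark}[Differences to existing results, continued]\label{Rem:Diff2}
\leavevmode
\begin{enumerate}
\item[(a)] In the setting of \cite{BRU}, for $\lambda\le1$ and fixed $\gamma_P$, Theorem~\ref{Thm:General} bounds $\|y-\tilde y_\delta\|_\cY+\|z-z_\delta\|_\cZ+\|u-u_\delta\|_\cU$ by $O(\sigma^2\lambda^{-1})$ times $\cE_\cY(y)+\cE_\cZ(z)+\cE_\cU(u)$. The constant in \cite[Sec.~4.6]{BRU}, for $y_\delta$ in place of $\tilde y_\delta$, is $O(\lambda^{-2}\beta^{-3})$.
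\item[(b)] For the variational discretization and the norm of \cite{GKVW}, the same theorem gives $O(\sigma^2\lambda^{-1/2})$ instead of $O(\beta^{-2}\lambda^{-1/2})$, again with $\tilde y_\delta$. The framework of \cite{GKVW} is more general than ours. Theorem~\ref{Thm:Apriori} removes $\lambda$ as well, by working with the triple $(y,z,\psi)$ instead of a weighted norm of $(y,z)$.
\item[(c)] Larsson and Molteni \cite[Thm.~9]{LM17} prove quasi-optimality of the adjoint scheme for general right-hand sides, with a constant that is bounded if $\tau\lesssim h^2$. The best approximation estimate for the primal scheme in the full norm has the same restriction, see \cite[Sec.~4]{LRS26}. Proposition~\ref{Prop:Adj} needs none, but covers only homogeneous equations. The role of $\sigma$ in the spatial discretization was identified by Tantardini and Veeser \cite{TV16}.
\end{enumerate}
\end{remark}

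%====================================================================
\section{Results for Specific Time Grids}\label{Sec:5}
%====================================================================
We now evaluate $\Lambda_\delta$ analytically. Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme eigenvalues of $A_h$.

\subsection{Discrete stability constant}

\begin{proposition}\label{Prop:S}
For all grids, all degrees and all $\alpha>0$,
\[
 \tfrac1{18}S(\alpha)\le s_\delta(\alpha)\le4S(\alpha),\qquad S(\alpha):=\min\Big\{1,\ \sum_{k=1}^K\min\Big\{\alpha\tau_k,\frac{q_k^2}{\alpha\tau_k}\Big\}\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\Sigma:=\sum_k(1-|\rho_{q_k}(\alpha\tau_k)|)$. By \eqref{eq:sdelta}, $\frac12(1-e^{-2\Sigma})\le s_\delta\le\min\{\frac12,\Sigma\}$. By Lemma~\ref{Lem:Step}(iii), $\Sigma\ge S/16$ and $\min\{1,\Sigma\}\le4S$. Finally, $1-e^{-S/8}\ge S/9$ for $S\le1$.
\end{proof}

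\begin{corollary}[Uniform grids]\label{Cor:Uniform}
Let $\tau_k=\tau$, $q_k=q$ and $\alpha_*:=Tq^2/\tau^2$. With absolute constants,
\[
 \sup_{\lambda>0}\Lambda_\delta\simeq1+(T\alpha_{\min})^{-1/2}+(\alpha_{\max}/\alpha_*)^{1/2},\qquad\Lambda_\delta\lesssim\kappa+(\lambda\alpha_*)^{-1/4}.
\]
If $\alpha_{\max}\ge\alpha_*$ and $\lambda=\alpha_*/\alpha_{\max}^2$, then $\Lambda_\delta\gtrsim(\lambda\alpha_*)^{-1/4}$.
\end{corollary}
\begin{proof}
Here $S(\alpha)=\min\{1,T\alpha,\alpha_*/\alpha\}$. Up to absolute factors, we may replace $s_\delta$ by $S$ in \eqref{eq:Lambda}. The supremum over $\lambda$ is then $\max_\alpha S(\alpha)^{-1/2}$, which gives the first claim. If $S(\alpha)=\min\{1,T\alpha\}$, the quotient is at most $S(\alpha)^{-1/2}\le\kappa$. If $S(\alpha)=\alpha_*/\alpha$, it equals $(\lambda\alpha_*)^{-1/4}\,r^{1/4}/(1+r)$ with $r:=\lambda\alpha^2/\alpha_*$. This gives the second claim. Since $T\alpha_*\ge1$, the choice $\alpha=\alpha_{\max}$, $r=1$ gives the third.
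\end{proof}

For finite elements of fixed degree on quasi-uniform meshes, $\sigma$ is bounded and $\alpha_{\max}\simeq h^{-2}$. For bounded $\kappa$, Theorems~\ref{Thm:Disc} and~\ref{Thm:Apriori} thus show that the method is stable and quasi-optimal uniformly in $\lambda$ if and only if
\begin{equation}\label{eq:CFL}
 \tau\lesssim q\,h\sqrt T .
\end{equation}
For a given $\lambda$, the condition $\tau\lesssim q\sqrt{\lambda T}$ is also sufficient, whatever $h$ is.

\begin{corollary}[Arbitrary grids]\label{Cor:Graded}
Take any grid with largest step $\tau$. Let $j_*\ge0$ be the smallest integer with $2^{j_*}\ge\tau\min\{\alpha_{\max},1/\lambda\}$. Insert $j_*$ nodes by repeatedly bisecting one longest interval towards one of its ends. On the new grid, with any degrees, $\Lambda_\delta\le5\kappa$. For fully distributed control, $\err_\delta\le30\kappa\sigma\cE$.
\end{corollary}
\begin{proof}
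Let $\alpha\in\spec(A_h)$. If $\alpha\tau\le1$, then $S(\alpha)=\min\{1,T\alpha\}\ge\kappa^{-2}$. If $1<\alpha\tau\le2^{j_*}$, one of the new steps has $\frac12<\alpha\tau_k\le1$, so $S(\alpha)\ge\frac12\ge\kappa^{-2}$. In both cases, the quotient in \eqref{eq:Lambda} is at most $s_\delta(\alpha)^{-1/2}\le\sqrt{18}\,\kappa$. If $\alpha\tau>2^{j_*}$, then $\lambda\alpha>1$, and the quotient is at most one. The error bound follows from \eqref{eq:ap}.
\end{proof}

\subsection{Comparison with the LBB constant}

\begin{remark}\label{Rem:LBB}
Condition \eqref{eq:CFL} admits discretizations that are not uniformly LBB-stable. Let $q=1$ and $\tau=T/K$, and let $\phi$ be a normalized eigenvector of $A_h$ for $\alpha=\alpha_{\max}$. Define $v\in\cY_\delta$ by $v(t_k)=(-1)^kk\phi$. With $\Sigma:=\sum_{k=1}^K(2k-1)^2\ge K^3$,
\[
 |\dot v|_h^2=\frac\Sigma{\alpha\tau},\qquad\|\Pi_tv\|_\cZ^2=\frac{\alpha\tau K}4,\qquad\|v\|_\cY^2\ge\|v-\Pi_tv\|_\cZ^2=\frac{\alpha\tau\Sigma}{12}.
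\]
By \eqref{eq:diso}, $\|v\|_\delta\le|\dot v|_h+\|\Pi_tv\|_\cZ$. Hence $\beta\le\sqrt{12}/(\alpha_{\max}\tau)+\sqrt3/K$. For fixed $T$ and $\tau\simeq h$ on quasi-uniform meshes, this gives $\beta=O(h)$. The a priori constants of \cite{BRU} and \cite{GKVW} are then at least of order $\lambda^{-2}h^{-3}$ and $\lambda^{-1/2}h^{-2}$. The constants in \eqref{eq:ap} and in the first estimate of Corollary~\ref{Cor:Full} remain bounded.
\end{remark}

%====================================================================
\section{Summary, conclusions and outlook}\label{Sec:6}
%====================================================================
For fully distributed control with a terminal target, we have shown the following.
\begin{itemize}
\item The optimality system is well-posed uniformly in $\lambda$, in parameter-free norms of minimal regularity, once the control is measured in $\cZ'$.
\item For bounded $\sigma$ and $\kappa$, the number $\Lambda_\delta$ decides whether the tensor product scheme is stable, quasi-optimal and convergent uniformly in $\lambda$.
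\item The LBB constant enters only the error of the unprocessed state in the full norm of $\cY$, and only to the first power.
\end{itemize}
For general control operators and convex constraints, the LBB constant disappears in the same way, while negative powers of $\lambda$ remain.

The proofs rely on a symmetric, time-independent spatial operator, on tensor product spaces and on a homogeneous adjoint equation. They do not cover tracking terms over the whole cylinder, time-dependent coefficients or unstructured space-time meshes. It also remains to replace the norms in Corollary~\ref{Cor:Apost} by local, computable quantities.

\end{document}
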